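# Information-Theoretic Tree Abstractions for Dynamic and Multi-Agent Systems: A Complexity Dichotomy and the Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-tree search finds an optimal quadtree abstraction of one static source because its objective is a sum over the expanded nodes. This property is lost when an abstraction must predict its own next state, or when several agents abstract correlated sources. We consider all objectives that add signed joint entropies to the information-bottleneck costs of several quadtrees, and prove a dichotomy for every fixed sign pattern. If an associated signed graph is balanced, the global optimum can be found to any prescribed precision in polynomial time. Otherwise the problem, over arbitrary joint distributions, is NP-hard. In particular, one minimum cut gives the quadtree abstraction of a Markov decision process that optimally trades rate against model error, or against predictive information, under a given state-action distribution. We then impose a hard constraint on predictive information. On $N$ cells, the worst-case duality gap is $\frac14\log N+O(\log\log N)$ bits, and under the Small-Set Expansion Hypothesis every constant-factor approximation is NP-hard. When the step length and the density of the state distribution are bounded, the gap is $O(1)$ bits and a tree attaining this bound can be found efficiently.

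## 1. Introduction

An agent with limited resources must decide which parts of its environment to represent in detail. Larsson, Maity and Tsiotras [1]–[3] pose this decision as an information-bottleneck (IB) problem [4] over the prunings of a quadtree. Although the unrestricted IB problem is NP-hard [5], the soft-constrained tree problem is solved exactly by Q-tree search [2]. In [1], these authors relate it to the hard-constrained problem through duality, compute its phase transitions, and show that its linear programming relaxation is integral. Like the earlier theory of optimal pruning [6], these results rely on each expanded node contributing a fixed amount to the objective.

The applications that motivate abstraction often lack this property. For planning, the abstract state should predict the reward and the next *abstract* state [7], so the value of refining one region depends on how the others are refined. Information-theoretic criteria of this kind have been studied for Markov chains [8]–[11], co-clustering [12], the multivariate IB [13], and tree quantizers of sources with memory [14]. They are commonly optimized by spectral relaxation, greedy splitting or merging, or local search. Recent work on tree abstractions for decision processes likewise refines and coarsens the tree locally [15]. To our knowledge, it was not known which of these criteria can be globally optimized over trees.

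The contributions of this paper are the following.

1. We classify the soft-constrained problems formed from per-tree IB costs and joint entropies with a fixed sign pattern. The problem is polynomial if a certain signed graph is balanced, and NP-hard otherwise (Theorem 4.1). Balanced problems with pairwise terms are minimum cuts (Theorem 4.2).
2. We obtain globally optimal quadtree abstractions of Markov chains and decision processes, with nested phase transitions. We also give a randomized additive approximation scheme for the case in which the cost is the entropy rate of an abstracted stationary Markov chain (Section 5).
3. For a hard constraint on predictive information, we determine the worst-case duality gap to first order and prove conditional inapproximability. We also show that bounded steps and a bounded state density make the gap constant (Section 6).

Several of our tools are classical: submodularity of entropy [16], submodular minimization [17], the use of cuts and sign changes in quadratic binary optimization [18], [19], and monotonicity of parametric minimizers [20]. The hardness proof adapts the frustrated-cycle gadget familiar from Ising models. The sampling arguments in Section 6 are standard for dense subgraph problems [21]. What we add is that tree abstractions turn multivariate information objectives into problems of this type, and that a single joint distribution can isolate any frustrated cycle from all other entropy terms. Our cuts separate expanded from unexpanded nodes, and differ from the cuts of the state graph that are related to the IB in [22].

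## 2. Preliminaries

Logarithms have base two. The environment is a $2^\ell\times2^\ell$ grid with $N=4^\ell$ cells, where $\ell\ge1$. Let $V$ be the set of interior nodes of its complete quadtree, each identified with its square of cells. Nodes at depth $\ell-1$ are called *bottom nodes*.

We identify a tree abstraction with its set of expanded nodes. Thus $\mathcal T^{\mathcal Q}$ consists of the sets $\mathcal T\subseteq V$ that contain the parent of each of their non-root members. This family is closed under union and intersection. The leaf of $\mathcal T$ containing the cell $x$ is denoted $\mathcal T(x)$. For a random cell $X$ and a relevant variable $Y$, let
$$I_X(\mathcal T)=I(\mathcal T(X);X)=H(\mathcal T(X)),\qquad I_Y(\mathcal T)=I(\mathcal T(X);Y).$$

For $s\in V$, let $X^s$ be the child of $s$ containing $X$ if $X\in s$, and a dummy symbol otherwise. The leaf $\mathcal T(X)$ and the family $(X^s)_{s\in\mathcal T}$ determine each other.

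**Lemma 2.1.** *Let $X,X'$ be random cells and let $U,Y$ be finite random variables. For all trees $\mathcal T,\mathcal T'$,*
$$I(\mathcal T(X);U\mid Y)=\sum_{s\in\mathcal T}\Pr(X\in s)\,I(X^s;U\mid Y,X\in s),\tag{1}$$
$$I(\mathcal T(X);\mathcal T'(X')\mid Y)=\sum_{s\in\mathcal T}\sum_{t\in\mathcal T'}\Delta(s,t),\tag{2}$$
*where terms of probability zero vanish and*
$$\Delta(s,t)=\Pr(X\in s,X'\in t)\,I(X^s;X'^{\,t}\mid Y,X\in s,X'\in t)\ge0.$$

*Proof.* See Appendix A.

Identity (1) is a conditional form of the node decomposition in [2]. We call a function of the form $c+\sum_{s\in\mathcal T}w_s$ *additive*. By (1), the functions $I_X$, $I_Y$ and $H(\mathcal T(X)\mid Y)$ are additive. The increments of $I_X$ are denoted $\Delta I_X(s)$ and satisfy $0\le\Delta I_X(s)\le2\Pr(X\in s)$.

Let $\mathcal L$ be the family of subsets $Z$ of an $n$-element set that obey a given list of implications $b\in Z\Rightarrow b'\in Z$. A function $f$ on $\mathcal L$ is *submodular* if
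$$f(Z)+f(Z')\ge f(Z\cup Z')+f(Z\cap Z').$$
Such a function can be minimized with a number of evaluations and arithmetic operations polynomial in $n$. If its values are rational and computable in polynomial time, the minimization takes polynomial time [17]. Entropies are generally irrational, so we also use the following observation.

**Lemma 2.2.** *Let $f$ be submodular on $\mathcal L$ and let $|\tilde f-f|\le\eta$. Then $\tilde f(Z)+2\eta|Z|(n-|Z|)$ is submodular, and each of its minimizers minimizes $f$ to within $\eta(n^2+4)/2$.*

*Proof.* See Appendix A.

## 3. Problem Formulation

Consider $k$ trees $\mathcal T_1,\dots,\mathcal T_k$, random cells $X_1,\dots,X_r$ called *sources*, and finite *side variables* $Y_1,\dots,Y_m$. Source $u$ is abstracted by tree $o(u)$, giving $T_u=\mathcal T_{o(u)}(X_u)$. Several sources may share a tree, as do successive states of one system.

**Definition 3.1.** An *architecture* consists of $k,r,m$, the map $o$, and a set $\mathcal E$ of distinct *terms* $e=(S,C)$, each with a sign $\sigma_e\in\{\pm1\}$. Here $S$ is a set of at least two sources and $C$ is a set of side variables.

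Given an architecture, the soft-constrained problem is to minimize
$$F(\mathcal T_1,\dots,\mathcal T_k)=\sum_{i=1}^kL_i(\mathcal T_i)+\sum_{e=(S,C)\in\mathcal E}\sigma_e\lambda_e\,H(T_S,Y_C),\tag{3}$$
where $\lambda_e>0$. The *local cost* $L_i=\gamma_iI_X-\beta_iI_Y$, with $\gamma_i,\beta_i\ge0$, is the IB cost of tree $i$ on its own static map $p_i(x,y)$.

The input consists of the grid, the multipliers, the static maps, and a separate table for the joint distribution of the sources and side variables. All input numbers are rational, and the input size is at least $N$. The soft-constrained problem of [1], [2] is the case $k=1$, $\mathcal E=\varnothing$.

Our algorithms allow each $L_i$ to be any additive function whose increments can be computed to $B$ bits in polynomial time. Entropies involving at most one abstracted source are of this kind. Consequently, every linear combination of entropies and conditional mutual informations of the variables $T_u$ and $Y_j$ can be put in the form (3).

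**Definition 3.2.** The *interaction graph* of an architecture has vertices $1,\dots,k$. For each term $e=(S,C)$ and each pair of distinct sources $u,v\in S$, it has an edge of sign $\sigma_e$ joining $o(u)$ and $o(v)$. The architecture is *balanced* if every cycle has an even number of negative edges. Loops and pairs of parallel edges count as cycles.

By Harary's theorem [23], balance holds if and only if there are signs $\tau_1,\dots,\tau_k$ such that every edge $ij$ has sign $\tau_i\tau_j$.

## 4. A Dichotomy for Interacting Tree Abstractions

### A. Balanced and Unbalanced Architectures

Our main result shows that balance decides the complexity of (3).

**Theorem 4.1.** *Fix an architecture.*

*(i) If it is balanced, then trees that minimize $F$ to within $2^{-B}$ can be found in time polynomial in $B$ and the input size. With exact evaluations and arithmetic, polynomially many operations give an exact minimizer.*

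*(ii) If it is unbalanced, then for any fixed positive rational multipliers $\lambda_e$, it is NP-hard to estimate $\min F$ to within $(\min_e\lambda_e)/(4N)$. This holds even if every static map has a uniform prior and a binary relevant variable.*

*Proof.* See Appendices B and C.

Part (ii) is a worst-case statement over joint distributions and local costs. Local costs cannot be omitted from it, since an unbalanced objective such as $-H(T_1,T_2,T_3)$ alone is minimized by the complete trees.

### B. Connections to Minimum Cuts and Linear Programming

For pairwise terms, general submodular minimization is unnecessary.

**Theorem 4.2.** *Fix a balanced architecture in which every term has two sources, and suppose that the joint distribution has $M$ outcomes of positive probability. Then minimizing $F$ is a minimum cut problem on a network with $k|V|+2$ vertices and $O(N+M\log^2N)$ arcs. It is also a linear program with a totally unimodular constraint matrix.*

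*Proof.* See Appendix B.

The integrality property found in [1] therefore persists for these nonlinear objectives. The table lists some consequences of the two theorems. Local costs are added to each objective, and $\beta>0$.

| Purpose | Objective | Interaction graph | Complexity |
|---|---|---|---|
| Markov aggregation, one tree | $-\beta I(T_1;T_2)$ | positive loop | minimum cut |
| Co-clustering, two trees | $-\beta I(T_1;T_2)$ | positive edge | minimum cut |
| Joint rate of $k$ agents | $H(T_1,\dots,T_k)$ | all edges positive | polynomial |
| Redundancy between neighboring agents | $\sum_{i\sim j}I(T_i;T_j)$ | all edges negative | minimum cut if bipartite, otherwise NP-hard |
| Fusion of two sensors | $-\beta I(T_1,T_2;Y)$ | parallel edges of opposite sign | NP-hard |

Independence can restore balance. If the sources are independent, then $H(T_1,\dots,T_k)$ is a sum of additive functions, so fusion of $k$ sensors is polynomial. If two sources are conditionally independent given $Y$, then $H(T_1,T_2,Y)$ is such a sum, and fusion is a minimum cut.

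## 5. Dynamic Abstractions and Their Phase Transitions

### A. Predictive Information and Model Error

Let $(X,A,Y,X')$ be a state, an action, a reward or other relevant variable, and the next state. Their joint distribution is given, for example by a Markov decision process together with a state-action distribution. Put $T=\mathcal T(X)$ and $T'=\mathcal T(X')$, and define the *predictive information* and the *model error* by
$$G(\mathcal T)=I(T;T',Y\mid A),\qquad E(\mathcal T)=I(X;T',Y\mid T,A).$$
The model error vanishes exactly when the law of $(T',Y)$ given $(X,A)$ depends on $X$ only through $T$. This is the model-irrelevance condition of [7], stated for the joint law of reward and next state on the support of $(X,A)$.

The chain rule gives
$$G=I(T;Y\mid A)+I(T;T'\mid Y,A),\tag{4}$$
$$E=I(X;Y\mid A)+I(X;T'\mid Y,A)-G.$$
Both $-G$ and $E$ are therefore an additive function plus $H(T,T',Y,A)$. Their interaction graph is a positive loop, and Theorem 4.2 yields the following.

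**Corollary 5.1.** *For each $\beta\ge0$, one minimum cut minimizes $I_X-\beta G$ over $\mathcal T^{\mathcal Q}$. The same holds for $I_X+\beta E$ and for $H(T'\mid T)-\beta I_Y$.*

With $A$ and $Y$ constant, the first objective is the regularized autoinformation of [10] up to a negative factor, and $E$ is the aggregation cost of [9]. The third objective uses the conditional rate considered in [14]. If each cell has boundedly many outcomes $(A,Y,X')$, the network has $O(N\log^2N)$ arcs.

**Proposition 5.2.** *Let $\Psi$ be $-G$ or $E$. For each $\beta\ge0$, the function $I_X+\beta\Psi$ has a smallest minimizer $\mathcal T_\beta$, and $\beta\le\beta'$ implies $\mathcal T_\beta\subseteq\mathcal T_{\beta'}$. Hence there are at most $|V|$ phase transitions.*

*Proof.* See Appendix D.

In exact arithmetic, the method of Eisner and Severance [24] therefore finds all phase transitions with $O(N)$ minimum cuts.

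### B. The Entropy Rate

An agent that transmits its abstract state at every step pays the entropy rate
$$\bar H(\mathcal T)=\lim_{r\to\infty}\tfrac1rH(\mathcal T(X_1),\dots,\mathcal T(X_r)),$$
which can be much smaller than $I_X(\mathcal T)$. The abstracted process is in general not Markov. Its entropy rate can nevertheless be optimized.

**Theorem 5.3.** *Let $X_1,X_2,\dots$ be a stationary Markov chain on the cells with rational probabilities, and let $L$ be a local cost, such as $-\beta I_Y$. A randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, minimizes $\bar H+L$ over $\mathcal T^{\mathcal Q}$ to within $\varepsilon$ with probability at least $3/4$. No mixing assumption is required.*

*Proof.* See Appendix D.

## 6. Duality for the Hard-Constrained Problem

We now ask the question of [1] in the dynamic setting. For $0<D\le G(V)$, define
$$v(D)=\min\{I_X(\mathcal T):G(\mathcal T)\ge D\},$$
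$$d^*(D)=\max_{\beta\ge0}\min_{\mathcal T}\{I_X(\mathcal T)+\beta(D-G(\mathcal T))\}.$$
By (4) and Lemma 2.1, $G$ is a polynomial of degree at most two in the node indicators, with non-negative coefficients and no constant term. In particular, it is monotone. The algorithms in this section treat these coefficients and the increments $\Delta I_X$ as exact real numbers, as Q-tree search does.

### A. The Size of the Duality Gap

Take $\Psi=-G$ in Proposition 5.2. The resulting chain starts at $\varnothing$ and ends at a maximizer of $G$. It therefore contains consecutive trees $\mathcal T^-\subset\mathcal T^+$ with $G(\mathcal T^-)<D\le G(\mathcal T^+)$. By continuity, both are optimal at the phase transition $\beta^*$ that separates them. Set
$$R^\pm=I_X(\mathcal T^\pm),\qquad\Delta R=R^+-R^-,\qquad\theta=\frac{D-G(\mathcal T^-)}{G(\mathcal T^+)-G(\mathcal T^-)}.$$
For every $\beta$, the Lagrangians of these two trees, averaged with weights $1-\theta$ and $\theta$, give $R^-+\theta\Delta R$. This bounds the dual function from above, with equality at $\beta^*$. Hence $\beta^*$ solves the dual problem, and
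$$d^*(D)=R^-+\theta\,\Delta R.\tag{5}$$
The primal problem obeys a similar bound with $\sqrt\theta$ in place of $\theta$.

**Theorem 6.1.** *For every instance, polynomially many operations produce a tree with $G(\mathcal T)\ge D$ and*
$$I_X(\mathcal T)\le R^-+\sqrt\theta\,\Delta R+5\log\log N+4.$$
*Consequently,*
$$v(D)-d^*(D)\le\tfrac14\log N+5\log\log N+4.$$
*For every $N=4^\ell$, there are a Markov chain with uniform stationary distribution and a value of $D$ for which the gap is at least $\frac14\log N$.*

*Proof.* See Appendix E for the upper bounds and Section 7 for the example.

### B. Hardness of Approximation

In the static problem with a uniform prior, every $\Delta I_X(s)$ is an integer multiple of $8/N$. Dynamic programming over the rate [25] then solves the hard-constrained problem in polynomial time. We show that dynamics change this, subject to a standard hypothesis.

The *expansion* of a vertex set in a regular graph is the probability that one random-walk step from a uniform vertex of the set leaves it. The *Small-Set Expansion Hypothesis* [26] states that for every $\eta>0$ there is $\mu\in(0,\frac12]$ for which the following cases are NP-hard to distinguish on regular $n$-vertex graphs:

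- Some set of $\mu n$ vertices has expansion at most $\eta$.
- Every set of $\mu n$ vertices has expansion at least $1-\eta$.

**Theorem 6.2.** *Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $v(D)$ within any constant factor. This holds even when $A$ and $Y$ are constant and $(X,X')$ is one step of a reversible chain with uniform stationary distribution.*

*Proof.* See Appendix F.

### C. Local Motion

Both lower bounds use transitions between distant cells. When the agent moves locally, a better tree is obtained by sweeping a vertical line across the grid. Starting from $\mathcal T^-$, we add each node of $\mathcal T^+$ when the line reaches it, and stop once the constraint holds.

**Theorem 6.3.** *Suppose that $p(x)\le\kappa/N$ for all $x$, and that the column indices of $X$ and $X'$ differ by at most an integer $\rho\ge0$ almost surely. Then the sweep returns a tree with $G(\mathcal T)\ge D$ and*
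$$I_X(\mathcal T)\le d^*(D)+6+2\lceil\log\kappa\rceil+\frac{\kappa\rho\log N}{\sqrt N}.$$

*Proof.* See Appendix G.

Concatenating the sweeps over all phase transitions gives one nested sequence of trees that meets this bound for every $D$.

## 7. Example & Discussion

Write a cell as $(s,b)$, where $s$ is its bottom node and $b$ is its position within $s$. Let $X=(s,b)$ be uniform, and let $X'=(s',b)$, where $s'$ is an independent uniform bottom node. Take $A$ and $Y$ constant.

Since $s,s',b$ are independent, the coefficients in (2) vanish unless both nodes are bottom nodes, in which case they equal $2(4/N)^2$. If a tree expands a fraction $\phi$ of the bottom nodes, then
$$G(\mathcal T)=2\phi^2,\qquad I_X(\mathcal T)\ge\phi\log N.$$
The inequality holds because $\phi N$ leaves are single cells.

For $D=1/2$, feasibility requires $\phi\ge1/2$, so $v(D)\ge\frac12\log N$. Averaging the Lagrangians of $\varnothing$ and $V$ with weights $3/4$ and $1/4$ gives $d^*(D)\le\frac14\log N$. This proves the last assertion of Theorem 6.1. The square root appears because a transition is informative only if both of its endpoints are resolved.

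Local motion behaves differently. For nearest-neighbor steps and a uniform state distribution, Theorem 6.3 bounds the gap by $7$ bits on grids of every size.

Finally, the hierarchy is necessary for the submodularity that we use. Suppose that two partitions have overlapping blocks $B,B'$, neither of which contains the other. Let $X'=X$ be uniform on three cells, one each from $B\cap B'$, $B\setminus B'$ and $B'\setminus B$. Each partition has predictive information $\log3-2/3$. Their common refinement has $\log3$, and their finest common coarsening has $0$. Since $2\log3-4/3>\log3$, the function $-G$ fails to be submodular on any sublattice of partitions containing such a pair.

## 8. Conclusions

Tree abstractions remain exactly optimizable well beyond the additive setting. For objectives of the form (3), the boundary is the balance of the interaction graph, unless P = NP. The tractable side contains rate-penalized aggregation of Markov chains and decision processes. For predictive information, the hard- and soft-constrained formulations can differ by a quarter of the entropy of the state, but they differ by only a constant when steps and state density are bounded. All of these results concern a fixed hierarchy and a given distribution. We have not addressed choosing the hierarchy or the policy together with the abstraction.

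## Appendix A. Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** Build $\mathcal T$ by expanding one leaf at a time. If expanding $s$ changes the abstract variable from $T_0$ to $T_1$, the left side of (1) increases by $I(T_1;U\mid Y,T_0)$. Given $T_0$, the variable $T_1$ is constant unless $T_0=s$, in which case it equals $X^s$. This proves (1).

For (2), apply (1) with $U=\mathcal T'(X')$. Then apply (1) to $\mathcal T'$ in each summand, under the conditional law given $X\in s$. ∎

**Lemma 2.2.** For comparable sets, the submodular inequality is an identity. For incomparable sets, $\tilde f$ violates it by at most $4\eta$, while $|Z|(n-|Z|)$ satisfies it with surplus $2|Z\setminus Z'||Z'\setminus Z|\ge2$. The corrected function is therefore submodular. It lies between $f-\eta$ and $f+\eta+\eta n^2/2$, which gives the error bound. ∎

## Appendix B. Proofs of Theorems 4.1(i) and 4.2

Choose signs $\tau_i$ as in Harary's theorem. Encode a tuple of trees by a set $Z\subseteq\{1,\dots,k\}\times V$ whose $i$th part is $\mathcal T_i$ if $\tau_i=1$, and $V\setminus\mathcal T_i$ if $\tau_i=-1$. The admissible sets are described by parent-child implications. Let $z$ be the indicator vector of $Z$. Additive functions are affine in $z$.

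Consider a positive term $(S,C)$. Its entropy is the joint entropy of
$$\{X_u^s:u\in S,\ s\in\mathcal T_{o(u)}\}\cup\{Y_j:j\in C\}.$$
All trees $o(u)$ with $u\in S$ have the same sign. Hence union and intersection of the sets $Z$ correspond to union and intersection of these indexed families, possibly in the opposite order. Joint entropy is submodular in the family [16], so the term is submodular in $Z$.

Consider a negative term. Any two of its sources belong to trees of opposite sign, so it has exactly two sources $u,v$. We may assume $\tau_{o(u)}=1$. Now
$$H(T_u,T_v,Y_C)=H(Y_C)+H(T_u\mid Y_C)+H(T_v\mid Y_C)-I(T_u;T_v\mid Y_C).\tag{6}$$
By Lemma 2.1, the term is an affine function plus
$$\lambda_e\sum_{s,t}\Delta(s,t)\,z_{o(u),s}\,(1-z_{o(v),t}).$$
Each summand is submodular.

Thus $F$ is submodular, and [17] gives the exact statement. For finite precision, evaluate $F$ deterministically to within $2^{-B}/(k^2N^2+4)$ and apply Lemma 2.2. This proves Theorem 4.1(i).

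Now suppose that all terms have two sources. By (6), a positive term is an affine function plus a non-negative combination of expressions $-z_bz_{b'}$ or $-(1-z_b)(1-z_{b'})$. Each differs from $z_b(1-z_{b'})$ by an affine function. Therefore
$$F=\text{const}+\sum_bw_bz_b+\sum_{b,b'}c_{bb'}z_b(1-z_{b'}),\qquad c_{bb'}\ge0.$$

Following [18], let $Z$ be the source side of a cut in a network with the following arcs:

- an arc $b\to b'$ of capacity $c_{bb'}$;
- an arc from $b$ to the sink of capacity $w_b$, if $w_b>0$;
- an arc from the source to $b$ of capacity $-w_b$, if $w_b<0$;
- an arc $b\to b'$ of infinite capacity for each implication $b\in Z\Rightarrow b'\in Z$.

The finite cuts are the admissible sets, and their capacities equal $F$ up to a constant. Each outcome contributes to at most $\ell^2$ coefficients $\Delta(s,t)$ per term, which gives the bound on the arcs.

For the linear program, replace $z_bz_{b'}$ by a variable $\xi_{bb'}\in[0,1]$ subject to $\xi_{bb'}\le z_b$ and $\xi_{bb'}\le z_{b'}$. Its objective coefficient is non-positive, so the integer optimum is unchanged. Apart from the variable bounds, every constraint has one coefficient $1$ and one coefficient $-1$. Such a matrix is totally unimodular, as in [1]. ∎

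## Appendix C. Proof of Theorem 4.1(ii)

Take a cycle with $q\ge1$ edges, an odd number of which are negative. Its $j$th edge comes from a term $e_j=(S_j,C_j)$ and distinct sources $u_j,v_j\in S_j$, with $o(v_j)=o(u_{j+1})$ cyclically. Put $\lambda_*=\min_j\lambda_{e_j}$. We reduce from Max-Cut [27] on a simple graph with $n_0$ vertices and $n_1\ge1$ edges.

**Step 1: Variables and links.** Introduce a binary variable for each vertex, belonging to tree $o(u_1)$. For each graph edge, form a chain $y_0,\dots,y_q$ whose ends are its two vertex variables. The intermediate variables are new, and $y_j$ belongs to tree $o(v_j)$. Call $(y_{j-1},y_j)$ a *link of type $j$*. There are $K=qn_1$ links, and distinct links have distinct unordered pairs of variables.

Choose the least $\ell$ with $4^{\ell-2}\ge n_0+K$. Under each node of depth $\ell-2$, designate one bottom node as an *anchor*. Assign distinct anchors to the links and distinct non-anchor bottom nodes to the variables. A variable equals $1$ when its node is expanded in its tree.

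Call a tuple of trees *regular* if every tree contains all anchors, and hence all nodes above the bottom level.

**Step 2: The joint distribution.** Give the sources and side variables disjoint indices, and number the children of each bottom node by $\mathbb Z_4$. Draw a uniform link $J=(y,y')$. If it has type $j$, put $u=u_j$, $v=v_j$ and $P=(S_j\cup C_j)\setminus\{u,v\}$. Draw $B_u$ and $(B_w)_{w\in P}$ independently and uniformly from $\mathbb Z_4$, and set
$$B_v=B_u+\sum_{w\in P}B_w,\qquad B_w=B_u\ \text{ for all remaining indices }w.$$
Let $X_u$ be child $B_u$ of the node of $y$, and let $X_v$ be child $B_v$ of the node of $y'$. Every other source $X_w$ is child $B_w$ of the anchor of $J$. Every side variable is $Y_w=B_w$. This distribution has $O(K)$ outcomes.

Given $J$, every set $P'$ of indices other than $u,v$ satisfies
$$I(B_u;B_v\mid B_{P'})=\begin{cases}2,&P'=P,\\0,&P'\ne P.\end{cases}\tag{7}$$
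Indeed, if $P'\not\subseteq P$, then $B_{P'}$ determines $B_u$. If $P'\subsetneq P$, then $B_v$ is independent of $(B_u,B_{P'})$. If $P'=P$, then $B_v$ is a known translate of the uniform variable $B_u$.

**Step 3: The joint entropies.** In a regular tuple, each $T_w$ reveals the bottom node containing $X_w$. Any two abstracted sources therefore determine $J$: either one of them lies in its anchor, or they lie at its two variables. For every term $(S,C)$, it follows that
$$H(T_S,Y_C)=\log K+H(T_S,Y_C\mid J).$$

Given $J=(y,y')$, the visible symbols are those indexed by $S\cup C$, except that $B_u$ is hidden if $y=0$ and $B_v$ is hidden if $y'=0$. Their entropy is an integer, because they are uniform on a subgroup of a power of $\mathbb Z_4$.

This entropy is affine in $(y,y')$ unless $u,v\in S$. In that case, the coefficient of $yy'$ is $-I(B_u;B_v\mid B_{P'})$, where $P'=(S\cup C)\setminus\{u,v\}$. By (7), only the term $e_j$ has a nonzero coefficient. Thus, up to an affine function, each link contributes $-2\sigma_{e_j}\lambda_{e_j}yy'/K$ to $F$.

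Call a link *violated* if $\sigma_{e_j}=1$ and $y\ne y'$, or if $\sigma_{e_j}=-1$ and $y=y'$. The indicator of violation equals $-2\sigma_{e_j}yy'$ plus an affine function. On regular tuples, the second sum in (3) therefore equals
$$c_0-\sum_yw_y\,y+\frac{\Phi}{K},\qquad\Phi=\sum_{\text{violated links}}\lambda_{e_j},\tag{8}$$
where $c_0$ and the $w_y$ are rational and computable in polynomial time.

**Step 4: The local costs.** Give each static map a uniform prior and a binary relevant variable. In bottom node $t$, let two cells have $p_i(1\mid x)=\frac12+\alpha_t$ and two have $p_i(1\mid x)=\frac12-\alpha_t$. The increments of $I_Y$ vanish above the bottom level. At $t$, the increment is $4g_t/N$, where $g_t=1-h_2(\frac12+\alpha_t)$ and $h_2$ is the binary entropy. Every value $g_t\in[0,1]$ is attainable.

Choose an integer $\omega\ge\max(1,\max_y|w_y|)$ and put $\gamma_i=\gamma=N\omega/4$. Choose an integer
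$$\Gamma>2\ell\Big(k\gamma+r\sum_e\lambda_e\Big)$$
and put $\beta_i=N\Gamma/4$. Expanding bottom node $t$ then has local cost $2\omega-\Gamma g_t$. In map $i$, set

- $g_t=1$ at the anchors;
- $g_t=(2\omega-w_y)/\Gamma\in(0,1)$ at the node of each variable $y$ belonging to tree $i$;
- $g_t=0$ elsewhere.

Adding all missing anchors and upper nodes to a non-regular tuple gains at least $\Gamma$ in the relevance terms. It increases the local rate terms by at most $2\ell k\gamma$, and the joint terms by at most $2\ell r\sum_e\lambda_e$. Hence every minimizer is regular.

A bottom node with $g_t=0$ in map $i$ contains no source of tree $i$, almost surely. Expanding it only adds the cost $2\omega$, so no minimizer does so. Each variable has local cost $w_y$, which cancels the linear part of (8). Consequently $\min F=c_1+\min\Phi/K$ for an explicit rational $c_1$.

**Step 5: Conclusion.** Each chain has an odd number of negative links. If its ends differ, all of its links can be satisfied. If they agree, at least one link is violated, and any one link can be made the only violated one. Thus
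$$\min F=c_1+\frac{\lambda_*}{K}\,(n_1-\text{maximum cut}).$$
Finally, use bisection to replace the $\alpha_t$ by rationals of polynomial length, so that $F$ changes by at most $\lambda_*/(8K)$ on every tuple. Since $K\le N$, an estimate with the accuracy stated in the theorem determines the maximum cut. ∎

## Appendix D. Proofs of Proposition 5.2 and Theorem 5.3

**Proposition 5.2.** The minimizers of a submodular function are closed under intersection, so $\mathcal T_\beta$ exists. Also $\mathcal T_0=\varnothing$.

For $0<\beta<\beta'$, put $f=\Psi+I_X/\beta$ and $f'=\Psi+I_X/\beta'$. Submodularity and the optimality of $\mathcal T_{\beta'}$ give
$$f'(\mathcal T_\beta\cap\mathcal T_{\beta'})\le f'(\mathcal T_\beta)+f'(\mathcal T_{\beta'})-f'(\mathcal T_\beta\cup\mathcal T_{\beta'})\le f'(\mathcal T_\beta).$$
Since $f-f'$ is monotone, we obtain $f(\mathcal T_\beta\cap\mathcal T_{\beta'})\le f(\mathcal T_\beta)$. As $\mathcal T_\beta$ is the smallest minimizer of $f$, it is contained in $\mathcal T_{\beta'}$. ∎

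**Theorem 5.3.** Write $T_u=\mathcal T(X_u)$ and $H_r(\mathcal T)=H(T_1,\dots,T_r)$. By Appendix B, $H_r$ is submodular.

Divide a long trajectory into blocks of length $r$. The entropy of an abstracted block given the earlier blocks is at most $H_r$. Conditioning also on the block's first true state, and using the Markov property, shows that it is at least $H(T_1,\dots,T_r\mid X_1)\ge H_r-\log N$. Hence
$$0\le H_r/r-\bar H\le(\log N)/r.$$
Take $r=\lceil2(\log N)/\varepsilon\rceil$ and $\eta=\varepsilon/(N^2+4)$.

For a sampled trajectory and any tree, the forward recursion computes the probability $\pi$ of the abstracted trajectory in polynomial time. The statistic $\zeta=-\frac1r\log\pi$ has mean $H_r/r$. There are at most $N^r$ abstracted trajectories, so $\Pr(r\zeta>r\log N+a)\le2^{-a}$ for $a\ge0$. Thus $\mathbb E\zeta^2=O(\log^2N)$.

Take the median of $O(N)$ independent averages, each over $O(1+\eta^{-2}\log^2N)$ trajectories. By the Chebyshev and Hoeffding inequalities, this estimates $H_r/r$ for a fixed tree to within $\eta/2$, except with probability $2^{-N}/4$. Draw the trajectories once and use them for every tree. There are at most $2^N$ trees, so all estimates are accurate with probability at least $3/4$.

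Evaluate the estimate plus $L$ deterministically to within $\eta/2$. On the event above, Lemma 2.2 and [17] minimize $H_r/r+L$ to within $\varepsilon/2$, and hence $\bar H+L$ to within $\varepsilon$. In all cases, we stop the algorithm at its polynomial time bound. ∎

## Appendix E. Proof of the Upper Bounds in Theorem 6.1

Put $h=\log N=2\ell$, so that $\Delta R\le h$. The *weight* of a set of nodes is the sum of their increments $\Delta I_X$. Call $t\in\mathcal T^+\setminus\mathcal T^-$ *heavy* if the nodes of $\mathcal T^+$ contained in $t$, including $t$, have weight greater than $h^{-3}$.

There are at most $h^4$ heavy nodes at each depth, and so at most $h^5/2$ in total. Adding them to $\mathcal T^-$ gives a tree $\mathcal T^0$. Each leaf of $\mathcal T^-$ is divided into at most $1+3h^5/2$ leaves. Hence
$$I_X(\mathcal T^0)-R^-=H(\mathcal T^0(X)\mid\mathcal T^-(X))\le5\log h+1.\tag{9}$$

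The set $\mathcal T^+\setminus\mathcal T^0$ splits into at most $N$ pieces, according to the leaf of $\mathcal T^0$ that contains each node. Every piece has weight at most $h^{-3}$. Adding any collection of pieces to $\mathcal T^0$ gives a tree.

Choose a prime $P\in[N,2N]$ and a multiple $q$ of $1/P$ in $[\sqrt\theta+1/h,\sqrt\theta+2/h]$. If $q\ge1$, then $\Delta R\le\sqrt\theta\Delta R+2$, and we return $\mathcal T^+$.

Otherwise, draw $(a,b)$ uniformly from $\mathbb Z_P^2$, and add piece $i$ if $(a+bi)\bmod P<qP$. These events have probability $q$ and are pairwise independent. Let $\mathcal T$ be the resulting tree, and put
$$\xi=\frac{G(\mathcal T)-G(\mathcal T^-)}{G(\mathcal T^+)-G(\mathcal T^-)}\in[0,1].$$
Each monomial of $G$ involves at most two nodes and has a non-negative coefficient. Therefore $\mathbb E\xi\ge q^2\ge\theta+h^{-2}$. Since $\mathbb E\xi\le\theta+\Pr(\xi\ge\theta)$, the tree is feasible with probability at least $h^{-2}$.

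The weight of the added pieces has mean at most $q\Delta R\le\sqrt\theta\Delta R+2$, and variance at most $h^{-3}\Delta R/4\le h^{-2}/4$. By Chebyshev's inequality, it exceeds its mean by more than $1$ with probability at most $h^{-2}/4$.

Some pair $(a,b)$ thus gives a feasible tree whose added pieces have weight at most $\sqrt\theta\Delta R+3$. We find it by enumeration, and (9) gives the first bound. The second follows from (5) and $\sqrt\theta-\theta\le1/4$. ∎

## Appendix F. Proof of Theorem 6.2

Fix $a\ge1$, put $\eta=1/(16a^2)$, and take $\mu$ from the hypothesis. Given a regular graph on $n$ vertices, with $n$ large, choose $j$ with $n\le4^j<4n$. Set $\nu=n/4^j>1/4$ and $\ell=\lceil4j/\mu\rceil$. Then $N=n^{O(1/\mu)}$.

Identify the vertices with $n$ nodes at depth $j$. Write a cell as $(g,s,b)$, where $g$ is its ancestor at depth $j$, $s$ is the position of its bottom node within $g$, and $b$ is its position within that bottom node. Let $X$ be uniform.

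If $g$ is a vertex, let $X'=(g',s',b)$, where $g'$ is a random neighbor and $s'$ is independent and uniform. Otherwise, let $X'$ be an independent uniform cell of $g$, so that $g'=g$. The transition matrix is symmetric.

The coordinate $s$ is independent of $(g,b,X')$, and $b$ is independent of $(g,s,g')$. The same holds with the two states exchanged. Hence a coefficient in (2) vanishes unless both nodes have depth less than $j$ or both are bottom nodes.

Let $\phi_g$ be the fraction of bottom nodes expanded under vertex $g$, and let $\bar\phi$ be its average over the vertices. Let $Q(\phi)$ be the mean of $\phi_g\phi_{g'}$ for a uniform vertex $g$ and a random neighbor $g'$. Then
$$G=G_{\rm top}+2\nu Q(\phi),\qquad I_X\ge2\ell\nu\bar\phi.$$
Here $G_{\rm top}$ is at most $I_0$, the mutual information between the depth-$j$ ancestors of $X$ and $X'$. Equality holds if all nodes of depth less than $j$ are expanded. Choose a rational $D\in[I_0+\nu\mu,\ I_0+\frac32\nu\mu]$, which can be done in polynomial time.

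Suppose that some set of $\mu n$ vertices has expansion at most $\eta$. Expand all nodes of depth less than $j$, and expand the vertices of this set completely. Then $Q(\phi)\ge(1-\eta)\mu$, so the tree is feasible, and
$$v(D)\le2j+2\ell\nu\mu\le4\ell\nu\mu.$$

Suppose instead that every such set has expansion at least $1-\eta$. Consider a tree with $I_X\le2a\ell\nu\mu$, so that $\bar\phi\le a\mu$. Form a set $U$ by including each vertex $g$ independently with probability $\phi_g/(2a)$. Then $\mathbb E\,Q(\mathbf 1_U)\ge Q(\phi)/(4a^2)$.

Since $\mathbb E|U|\le\mu n/2$, Chebyshev's inequality gives $\Pr(|U|>\mu n)\le2/(\mu n)$. If $|U|\le\mu n$, extending $U$ to $\mu n$ vertices shows that $Q(\mathbf 1_U)\le\eta\mu$. Therefore, for large $n$,
$$Q(\phi)\le4a^2\Big(\eta\mu+\frac2{\mu n}\Big)<\frac\mu2.$$
The tree is infeasible, and so $v(D)>2a\ell\nu\mu$. The two cases differ by a factor greater than $a/2$, and $a$ is arbitrary. ∎

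## Appendix G. Proof of Theorem 6.3

Number the columns $1,\dots,2^\ell$. For $0\le c\le2^\ell$, let $\Lambda_c$ be the set of nodes of $V$ that meet a column at most $c$. Let $\Pi_c$ be the set of those that meet a column at least $c-\rho+1$. Both are trees, and their union is $V$. Define
$$\mathcal A_c=\mathcal T^-\cup(\mathcal T^+\cap\Lambda_c),\qquad\mathcal B_c=\mathcal T^-\cup(\mathcal T^+\cap\Pi_c).$$
Write $f=I_X-\beta^*G$, let $f^*$ be its minimum, and let $w(\cdot)$ denote weight as in Appendix E.

A node of $\mathcal A_c\setminus\mathcal B_c$ lies in columns at most $c-\rho$. A node of $\mathcal B_c\setminus\mathcal A_c$ lies in columns at least $c+1$. No transition joins two such nodes, so their coefficients in (2) vanish in both orders. It follows that
$$f(\mathcal A_c)+f(\mathcal B_c)=f(\mathcal T^+)+f(\mathcal A_c\cap\mathcal B_c).$$
Now $f(\mathcal B_c)\ge f^*=f(\mathcal T^+)=f(\mathcal T^-)$, and $G$ is monotone. Hence
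$$f(\mathcal A_c)\le f(\mathcal A_c\cap\mathcal B_c)\le f^*+w(\Lambda_c\cap\Pi_c).$$

Since $\mathcal A_0=\mathcal T^-$ and $\mathcal A_{2^\ell}=\mathcal T^+$, there is a $c$ with $G(\mathcal A_c)<D\le G(\mathcal A_{c+1})$. The sweep returns $\mathcal A_{c+1}$. Using $d^*(D)=f^*+\beta^*D$, we obtain
$$I_X(\mathcal A_{c+1})\le d^*(D)+w(\Lambda_c\cap\Pi_c)+w(\Lambda_{c+1}\setminus\Lambda_c).$$

The two node sets on the right are disjoint, and all their members meet the band of columns $c-\rho+1,\dots,c+1$. At depth $j$, the nodes meeting this band cover at most $\rho+2^{\ell-j+1}$ columns. Their total probability is therefore at most $\min(1,\kappa2^{1-j})+\kappa\rho2^{-\ell}$. Since $\Delta I_X(s)\le2\Pr(X\in s)$, their weight over all depths is at most
$$2\sum_{j\ge0}\min(1,\kappa2^{1-j})+2\ell\kappa\rho2^{-\ell}\le6+2\lceil\log\kappa\rceil+\frac{\kappa\rho\log N}{\sqrt N}.\qquad∎$$
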